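\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\hEE}{\hat{\EE}}
\newcommand{\hL}{\hat{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\Fcon}{\Fcal_{\Kcal_{\con}}}
\newcommand{\gm}{\gamma}
\newcommand{\dt}{\delta}
\newcommand{\ld}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

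\begin{document}

\title{A Note on Optimal Loss Bounds for Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to absolute constants, the best possible margin bound for classifiers learned from a convex combination of $p$ kernels. For kernels bounded by one and margin $\gm$, the known complexity terms are $\gm^{-2}\ln p$ and, up to logarithmic factors, $\gm^{-2}+p$. We show that the correct term is $\gm^{-2}\ln(e+p\gm^2)$. We then give a sharper bound for classifiers with small empirical loss, and a lower bound which matches it \emph{simultaneously} in the number of kernels, the margin, the empirical loss, the sample size and the confidence.
\end{abstract}

\section{Introduction}

We work in the setting of Hussain, Shawe-Taylor and Marchand~\cite{hsm-11}; background on multiple kernel learning (MKL) can be found in~\cite{hs-11,sbd-06}. For $m$ examples, margin $\gm$ and $p$ base kernels bounded by one, the main theorem of~\cite{hsm-11} bounds the estimation error by a term of order $\sqrt{\gm^{-2}\ln p/m}$, as does the bound of Cortes, Mohri and Rostamizadeh~\cite{cmr-10}. Srebro and Ben-David~\cite{sbd-06} obtain $\sqrt{(\gm^{-2}+p)/m}$, but with further factors logarithmic in $m$ and $1/\gm$. Bounds with the optimal dependence on the empirical loss have been found by Larsen and Schalburg in two special cases: a single kernel~\cite{ls-25a}, and voting over a finite set of classifiers~\cite{ls-25b}.

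In this paper, we prove three results for arbitrary base kernels. Theorem~\ref{thm:global} is a Rademacher bound with explicit constants in which $\ln p$ is replaced by $\ln(e+p\gm^2)$. In particular, combining up to $\gm^{-2}$ kernels costs only a constant factor more than using one. Theorem~\ref{thm:main}, our main result, improves this further when the empirical loss is small, and contains the bounds of~\cite{ls-25a,ls-25b}. Theorem~\ref{thm:lower} shows that it is \emph{optimal}, with no restriction on the relative sizes of $p$, $1/\gm$ and $m$.

\section{Detailed proofs}

\subsection{Preliminaries}

Let $\{(x_i,y_i)\}_{i=1}^m$ be drawn iid from a distribution $\Dcal$ on $\Xcal\times\{-1,+1\}$, and let $\hEE$ denote the average over this sample. We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\II$ for the indicator function. The letter $C$ denotes an absolute constant which may change from line to line. As usual, suprema over function classes are assumed to be measurable.

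A kernel $\kappa$ with feature map $\phi_\kappa$ gives the class $\Fcal_\kappa=\{x\mapsto\langle w,\phi_\kappa(x)\rangle : \|w\|\le1\}$. Given base kernels $\kappa_1,\ldots,\kappa_p$, let $\Lambda$ be the probability simplex in $\Reals^p$ and let
\[
\kappa^\ld=\sum_{j=1}^p\ld_j\kappa_j,\qquad \Fcon=\bigcup_{\ld\in\Lambda}\Fcal_{\kappa^\ld}.
\]
For $\gm>0$, the clipped hinge function is $\Acal^\gm(s)=\min\{1,\max\{0,1-s/\gm\}\}$. The \emph{true error}, \emph{empirical loss} and \emph{empirical margin error} of $f$ are
\[
\err(f)=\PP_\Dcal(yf(x)\le0),\qquad \hL^\gm(f)=\hEE[\Acal^\gm(yf(x))],\qquad \herr^\gm(f)=\hEE[\II(yf(x)<\gm)].
\]
Since $\hL^\gm(f)\le\herr^\gm(f)$, we state upper bounds with the former and the lower bound with the latter.

\begin{definition}[Complexity terms]
For $s>0$ let $\Psi(s)=s\ln(e+p/s)$. Given $0<\gm\le R$, let
\[
D=\Psi\left(\frac{R^2}{\gm^2}\right)=\frac{R^2}{\gm^2}\ln\left(e+\frac{p\gm^2}{R^2}\right),\qquad
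H(t)=\Psi\left(\frac{R^2}{\gm^2}\ln\frac et\right)\quad(0<t\le1),
\]
with the conventions $H(t)=D$ for $t>1$ and $tH(t)=0$ for $t=0$. For $\dt\in(0,1)$ and $t\in[0,1]$, let
\[
\Delta(t)=\sqrt{\frac{tH(t)+t\ln(1/\dt)}{m}}+\frac{H(D/m)+\ln(1/\dt)}{m}.
\]
\end{definition}

The function $\Psi$ is increasing and $\Psi(s)/s$ is decreasing, and we have
\begin{equation}\label{eq:psi}
s\le\Psi(s)\le s+p,\qquad \Psi(as)\le a\Psi(s)\quad(a\ge1).
\end{equation}
Hence $H$ is non-increasing and $1\le D\le H(t)\le D\ln(e/t)$ on $(0,1]$. The function $tH(t)$ is the product of $t\ln(e/t)$ and $H(t)/\ln(e/t)$, so it is non-decreasing, and so is $\Delta$. We will also use
\begin{equation}\label{eq:fix}
b=\min\left\{1,\frac{H(D/m)}m\right\},\quad\text{for which}\quad H(b)\ge\frac{mb}2,\quad\text{and}\quad H(b)\le mb\ \text{ if } m\ge D.
\end{equation}
Indeed, if $m<D$ then $b=1$ and $H(b)=D>m$. Otherwise put $a=D/m$ and $u=\ln(e/a)$. Then $a\le H(a)/m\le au\le1$, so $mb=H(a)$ and $u/2\le u-\ln u\le\ln(e/b)\le u$. Now apply~\eqref{eq:psi}.

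\subsection{Rademacher complexity bound for MKL}

In this section we bound the Rademacher complexity of the loss class. It is convenient to work with sets of vectors.

\begin{definition}[Rademacher complexity]
For a non-empty bounded set $T\subset\Reals^n$, let $W(T)=\EE_\sg\sup_{v\in T}\langle\sg,v\rangle$, where $\sg$ is uniform on $\{\pm1\}^n$. The empirical Rademacher complexity of a function class $\Lcal$ is $\hat R_m(\Lcal)=\frac2mW(T)$, where $T\subset\Reals^m$ is the set of its vectors of values on the sample.
\end{definition}

Note that $W$ is invariant under translations and additive under sums of sets. By Jensen's inequality, it does not increase when coordinates are deleted. We use three standard results.

\begin{theorem}[\cite{bm-02}; in this form, \cite{mrt-18}]\label{thm:bm}
Let $\Lcal$ be a class of functions with values in $[0,1]$. With probability at least $1-\dt$, all $\ell\in\Lcal$ satisfy
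$\EE_\Dcal[\ell]\le\hEE[\ell]+\hat R_m(\Lcal)+3\sqrt{\ln(2/\dt)/(2m)}$.
\end{theorem}

\begin{theorem}[\cite{lt-91}; in this form, \cite{mrt-18}]\label{thm:lip}
If $\psi:\Reals\to\Reals$ is $L$-Lipschitz and acts on vectors coordinatewise, then $W(\psi(T))\le L\,W(T)$.
\end{theorem}

\begin{theorem}[{\cite[Section 5.2]{blm-13}}]\label{thm:conc}
Suppose that $\|v\|\le\rho$ for all $v\in T$, and let $Z=\sup_{v\in T}\langle\sg,v\rangle$. Then $\EE e^{\theta(Z-\EE Z)}\le e^{\theta^2\rho^2}$ for $\theta\ge0$, and so $\PP(Z>\EE Z+2\rho\sqrt u)\le e^{-u}$ for $u\ge0$.
\end{theorem}

The last statement is Herbst's argument on the discrete cube. It applies because flipping $\sg_i$ lowers $Z$ by at most $2|v_i|$, where $v$ is a maximiser in the closure of $T$. It gives the following form of the union bound of~\cite{hsm-11}, with the same proof.

\begin{lemma}\label{lem:union}
If $T_1,\ldots,T_N$ lie in a common ball of radius $\rho$, then
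\[
W(T_1\cup\cdots\cup T_N)\le\max_jW(T_j)+2\rho\sqrt{\ln N}.
\]
For subsets of $[0,1]^n$, the last term can be taken to be $\sqrt{n\ln N}$.
\end{lemma}
\begin{proof}
Translate the ball to the origin. By Jensen's inequality and Theorem~\ref{thm:conc}, we have $\exp(\theta W(\bigcup_jT_j))\le\sum_j\exp(\theta W(T_j)+\theta^2\rho^2)$. Take logarithms and optimise over $\theta>0$.
\end{proof}

Now fix $n$ labelled points and consider the sets of margin vectors
\[
G_\ld=\{(y_if(x_i))_{i=1}^n : f\in\Fcal_{\kappa^\ld}\},\qquad G=\bigcup_{\ld\in\Lambda}G_\ld .
\]
We write $G^{(j)}$ for the set given by $\kappa_j$ alone. The feature map of $\kappa^\ld$ is $(\sqrt{\ld_j}\phi_{\kappa_j})_{j=1}^p$, so $G_\ld$ consists of the vectors $\sum_j\sqrt{\ld_j}\beta_jg^{(j)}$ with $g^{(j)}\in G^{(j)}$ and $\sum_j\beta_j^2\le1$. We will use the following facts.
\begin{itemize}
\item[(G1)] $G_\ld$ contains $\sum_j\ld_jg^{(j)}$ whenever $g^{(j)}\in G^{(j)}$. Together with the Cauchy--Schwarz inequality, this gives $G=\con(\bigcup_jG^{(j)})$, as in~\cite{hsm-11}. So $G$ is convex and symmetric.
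\item[(G2)] If $\ld_j\le\alpha\nu_j$ for all $j$, then $G_\ld\subseteq\sqrt\alpha\,G_\nu$.
\item[(G3)] $G_\ld=\{A_\ld w : w\in\Reals^n,\ \|w\|\le1\}$, where $A_\ld$ is the square root of the matrix $[y_iy_{i'}\kappa^\ld(x_i,x_{i'})]$. Row $i$ of $A_\ld$ has squared norm $\kappa^\ld(x_i,x_i)$. Hence, if $\sum_i\kappa_j(x_i,x_i)\le nR^2$ for all $j$, then $W(G_\ld)=\EE\|A_\ld\sg\|\le R\sqrt n$, and $\|g\|\le R\sqrt n$ for all $g\in G$.
\end{itemize}

For a positive integer $k$, let $\Lambda_k$ be the set of points of $\Lambda$ whose coordinates are multiples of $1/k$. Its size $N_k$ satisfies
\begin{equation}\label{eq:Nk}
N_k=\binom{p+k-1}{k},\qquad \ln N_k\le k\ln\frac{e(p+k)}k\le2\Psi(k).
\end{equation}
We pass from $\Lambda$ to $\Lambda_k$ by Maurey's sampling method~\cite{p-81}, which was applied to margins in~\cite{sfbl-98}. Write $g\in G$ as $\sum_j\ld_jg^{(j)}$, draw $J_1,\ldots,J_k$ independently from $\ld$, and call $\tilde g=\frac1k\sum_{l=1}^kg^{(J_l)}$ the \emph{$k$-rounding} of $g$. Then $\EE\tilde g=g$ and, by (G1), $\tilde g$ always lies in $G_\nu$ for some $\nu\in\Lambda_k$.

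\begin{theorem}\label{thm:rad}
Suppose that $\sum_{i=1}^n\kappa_j(x_i,x_i)\le nR^2$ for all $j$. Let $\psi:\Reals\to[0,1]$ be $(1/\gm)$-Lipschitz and let $k\ge R^2/\gm^2$ be a positive integer. Then
\[
W(\psi(G))\le\frac{R\sqrt n}\gm+10\sqrt{n\ln N_k}.
\]
If $\gm\le R$, it follows that $W(\psi(G))\le21\sqrt{nD}$.
\end{theorem}
\begin{proof}
We may assume $R>0$. Write $N=N_k$.

Suppose first that $p\le k$. Then $N=\prod_{i=1}^{p-1}\frac{k+i}i\ge2^{p-1}$, and so $N_{k+p-1}\le2^{p-1}N\le N^2$. Let $\alpha=1+(p-1)/k$. Every $\ld\in\Lambda$ has $\sum_j\lceil k\ld_j\rceil\le k+p-1$, so some $\nu\in\Lambda_{k+p-1}$ satisfies $\ld\le\alpha\nu$. By (G2), $G$ is covered by at most $N^2$ sets $\sqrt\alpha\,G_\nu$. Lemma~\ref{lem:union}, Theorem~\ref{thm:lip} and (G3) give
\[
W(\psi(G))\le\frac{R\sqrt{\alpha n}}\gm+\sqrt{2n\ln N}\le\frac{R\sqrt n}\gm+\sqrt{n(p-1)}+\sqrt{2n\ln N}\le\frac{R\sqrt n}\gm+3\sqrt{n\ln N}.
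\]

Suppose now that $p>k$, so that $N\ge\binom{2k}k\ge2^k$. Let $\rho=R\sqrt{n/k}\le\gm\sqrt n$. By (G3), the $k$-rounding of any $g\in G$ satisfies $\EE\|\tilde g-g\|^2\le\rho^2$. Hence $G$ is the union of the sets
\[
Q_\nu=\{g\in G : \|g-g'\|\le\rho\text{ for some }g'\in G_\nu\},\qquad\nu\in\Lambda_k.
\]
As $G$ is convex and symmetric, $Q_\nu\subseteq G_\nu+2U$, where $U=\{h\in G:\|h\|\le\rho/2\}$.

To bound $W(U)$ we round a second time, adapting an argument of Bellec~\cite{b-17} for convex hulls of finitely many points. Let $\rho_1=\sqrt5\rho/2$, and let $M(\sg)\ge0$ be the maximum of $\langle\sg,v\rangle$ over all $v\in\bigcup_{\nu\in\Lambda_k}G_\nu$ with $\|v\|\le\rho_1$. The $k$-rounding of $h\in U$ satisfies $\EE\|\tilde h\|^2\le\|h\|^2+\rho^2\le\rho_1^2$. Each $G_\nu$ is convex and contains $0$, and $\max\{1,a\}\le1+a^2/4$. So, for fixed $\sg$,
\[
\langle\sg,h\rangle=\EE\langle\sg,\tilde h\rangle\le M(\sg)\,\EE\max\{1,\|\tilde h\|/\rho_1\}\le\tfrac54M(\sg).
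\]
Bounding $\EE_\sg M(\sg)$ by Lemma~\ref{lem:union} and (G3), we get
\begin{equation}\label{eq:U}
W(U)\le\tfrac54\left(R\sqrt n+\rho\sqrt{5\ln N}\right).
\end{equation}
Therefore
\begin{align*}
W(\psi(G))&\le\max_{\nu\in\Lambda_k}W(\psi(Q_\nu))+\sqrt{n\ln N}\\
&\le\frac1\gm\left(R\sqrt n+2W(U)\right)+\sqrt{n\ln N}\\
&\le\frac{R\sqrt n}\gm+\frac52\sqrt{nk}+\left(\frac{5\sqrt5}2+1\right)\sqrt{n\ln N}\\
&\le\frac{R\sqrt n}\gm+10\sqrt{n\ln N}.
\end{align*}
The first line is Lemma~\ref{lem:union}, the second uses Theorem~\ref{thm:lip} and (G3), the third uses~\eqref{eq:U}, and the fourth uses $k\le\log_2N$.

For the last claim, take $k=\lceil R^2/\gm^2\rceil\le2R^2/\gm^2$. Then $R^2/\gm^2\le D$ and $\ln N_k\le4D$, by~\eqref{eq:psi} and~\eqref{eq:Nk}.
\end{proof}

The union bound over $\nu$ in the first line is taken \emph{before} the loss is removed by Theorem~\ref{thm:lip}, so it is not multiplied by $1/\gm$. The union bound in~\eqref{eq:U} is multiplied by $1/\gm$, but this is cancelled by the small radius of $U$. We obtain our first generalisation bound.

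\begin{theorem}\label{thm:global}
Fix $\gm>0$ and $\dt\in(0,1)$, and let $k$ be the least positive integer with $k\ge\frac1{m\gm^2}\max_j\sum_{i=1}^m\kappa_j(x_i,x_i)$. With probability at least $1-\dt$, all $f\in\Fcon$ satisfy
\[
\err(f)\le\hL^\gm(f)+\frac2{\gm m}\max_{1\le j\le p}\sqrt{\sum_{i=1}^m\kappa_j(x_i,x_i)}+20\sqrt{\frac1m\ln\binom{p+k-1}k}+3\sqrt{\frac{\ln(2/\dt)}{2m}}.
\]
If moreover $\kappa_j(x,x)\le R^2$ for all $x$ and $j$, and $\gm\le R$, then on the same event
\[
\err(f)\le\hL^\gm(f)+\frac{42R}\gm\sqrt{\frac{\ln(e+p\gm^2/R^2)}m}+3\sqrt{\frac{\ln(2/\dt)}{2m}}.
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:bm} to the functions $\Acal^\gm(yf(x))$, whose expectations are at least $\err(f)$. Their empirical Rademacher complexity is $\frac2mW(\Acal^\gm(G))$, which Theorem~\ref{thm:rad} bounds on every sample.
\end{proof}

\subsection{A sharper bound for small empirical loss}

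In this section we assume that $\kappa_j(x,x)\le R^2$ for all $x$ and $j$. Dividing the kernels by $R^2$ and the margin by $R$, we take $R=1$ in the lemmas and proofs. We first cover $G$ in the maximum norm, allowing a small set of exceptional coordinates. The Gaussian argument in the proof is the one used for the dual Sudakov inequality in~\cite[Chapter 3]{lt-91}.

\begin{lemma}\label{lem:cover}
For $\eta,\eps\in(0,1]$, there is a set $\Ncal\subset\Reals^n$ with $\ln|\Ncal|\le C\,\Psi(\eta^{-2}\ln(e/\eps))$ such that, for every $g\in G$, some $h\in\Ncal$ satisfies $|\{i:|g_i-h_i|>\eta\}|\le\eps n$.
\end{lemma}
\begin{proof}
Let $k=\lceil32\eta^{-2}\ln(16/\eps)\rceil$. Since $G\subseteq[-1,1]^n$, Hoeffding's inequality shows that the $k$-rounding of $g$ has $\PP(|\tilde g_i-g_i|>\eta/2)\le2e^{-k\eta^2/8}\le\eps/2$ for each $i$. So some element of some $G_\nu$, $\nu\in\Lambda_k$, is within $\eta/2$ of $g$ outside at most $\eps n/2$ coordinates.

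Fix $\nu$, let $A=A_\nu$ be as in (G3), and consider the symmetric set
\[
V=\{w\in\Reals^n : |(Aw)_i|>\eta/4\text{ for at most $\eps n/4$ indices }i\}.
\]
Let $\zeta$ be a centred Gaussian vector with covariance $I_n/k$. The rows of $A$ have norm at most one, so $\PP(|(A\zeta)_i|>\eta/4)\le2e^{-k\eta^2/32}\le\eps/8$. Markov's inequality gives $\PP(\zeta\in V)\ge1/2$. For $\|w\|\le1$, a change of variables and the symmetry of $V$ give
\[
\PP(\zeta\in w+V)=e^{-k\|w\|^2/2}\,\EE\left[\II(\zeta\in V)\cosh(k\langle w,\zeta\rangle)\right]\ge\tfrac12e^{-k/2}.
\]
Hence a maximal family of disjoint translates $w'+V$ with $\|w'\|\le1$ has at most $2e^{k/2}$ members. By maximality, each $w$ in the unit ball has $w-w'\in V-V$ for one of them. Then $Aw$ and $Aw'$ are within $\eta/2$ outside at most $\eps n/2$ coordinates.

Let $\Ncal$ consist of the vectors $A_\nu w'$ so obtained, over all $\nu\in\Lambda_k$. Then $|\Ncal|\le2e^{k/2}N_k$, and the size bound follows from~\eqref{eq:psi} and~\eqref{eq:Nk}.
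\end{proof}

The next lemma bounds the complexity of the classifiers that have few small margins. We use the covers only to locate the points at which the loss may be non-zero, and leave the values of the loss to Theorem~\ref{thm:rad}. Discretisation is combined with a Rademacher bound in a different way in~\cite{ls-25a}, and a decreasing sequence of margin thresholds already appears in~\cite{kp-02}.

\begin{lemma}\label{lem:local}
Let $\gm,t\in(0,1]$, $\psi=\Acal^{\gm/4}$ and $G(t)=\{g\in G : |\{i:g_i<\gm/2\}|\le tn\}$. If $G(t)$ is non-empty, then
\[
W(\psi(G(t)))\le C\sqrt{ntH(t)}.
\]
\end{lemma}
\begin{proof}
For $l\ge0$, put
\[
a_l=\frac\gm4(1+2^{-l}),\qquad\eta_l=\frac{a_l-a_{l+1}}2=2^{-l-4}\gm,\qquad\eps_l=8^{-l}t.
\]
Let $\Ncal_l$ be given by Lemma~\ref{lem:cover} for $(\eta_l,\eps_l)$. Since $\ln(e/\eps_l)\le(1+3l)\ln(e/t)$, Equation~\eqref{eq:psi} gives
\begin{equation}\label{eq:count}
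\ln\left(|\Ncal_0|\cdots|\Ncal_l|\right)\le C(l+1)4^lH(t).
\end{equation}
For $g\in G(t)$, choose $h^l\in\Ncal_l$ such that $X_l=\{i:|g_i-h^l_i|>\eta_l\}$ has at most $\eps_ln$ elements. Define
\[
S_l=\{i:h^l_i<a_{l+1}+\eta_l\},\qquad E_l=S_l\setminus(S_0\cup\cdots\cup S_{l-1}).
\]
For $i\notin X_l$, we have
\begin{equation}\label{eq:sandwich}
g_i<a_{l+1}\ \Longrightarrow\ i\in S_l\ \Longrightarrow\ g_i<a_l .
\end{equation}
As $a_0=\gm/2$, this gives $|E_0|\le2tn$. For $l\ge1$, applying~\eqref{eq:sandwich} at levels $l$ and $l-1$ shows that an index of $S_l$ outside $X_l\cup X_{l-1}$ lies in $S_{l-1}$. So $E_l\subseteq X_l\cup X_{l-1}$. In both cases,
\begin{equation}\label{eq:size}
|E_l|\le n_l:=9\cdot8^{-l}tn.
\end{equation}
Fix $L$ with $\eps_Ln<1$. Then $X_L$ is empty and, by~\eqref{eq:sandwich}, $S_L$ contains every $i$ with $g_i<\gm/4$, that is, every $i$ with $\psi(g_i)\ne0$. Writing $v|_E$ for the vector equal to $v$ on $E$ and to zero elsewhere, we conclude that
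\begin{equation}\label{eq:split}
\psi(g)=\sum_{l=0}^L\psi(g)|_{E_l}.
\end{equation}

Let $\mathcal E_l$ be the family of the sets $E_l$ that arise as $g$ ranges over $G(t)$. Since $E_l$ is determined by $h^0,\ldots,h^l$, Equation~\eqref{eq:count} bounds $\ln|\mathcal E_l|$. Hence
\begin{align*}
W(\psi(G(t)))&\le\sum_{l=0}^LW\Big(\bigcup_{E\in\mathcal E_l}\psi(G)|_E\Big)\\
&\le\sum_{l=0}^L\Big(\max_{E\in\mathcal E_l}W(\psi(G)|_E)+2\sqrt{n_l\ln|\mathcal E_l|}\Big)\\
&\le\sum_{l=0}^L\Big(21\sqrt{16n_lD}+2\sqrt{n_l\ln|\mathcal E_l|}\Big)\\
&\le C\sqrt{ntH(t)}\,\sum_{l\ge0}\sqrt{(l+1)2^{-l}}.
\end{align*}
The first line follows from~\eqref{eq:split}, and the second from Lemma~\ref{lem:union} and~\eqref{eq:size}. The third is Theorem~\ref{thm:rad} for the points indexed by $E$ and margin $\gm/4$, together with $\Psi(16/\gm^2)\le16D$. The fourth uses~\eqref{eq:count} and $D\le H(t)$. The final series converges.
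\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\kappa_j(x,x)\le R^2$ for all $x\in\Xcal$ and $j\in[p]$, and fix $\dt\in(0,1)$. With probability at least $1-\dt$, all $\gm\in(0,R]$ and all $f\in\Fcon$ satisfy
\[
\err(f)\le\hL+C\Delta(\hL)=\hL+C\left[\sqrt{\frac{\hL H(\hL)+\hL\ln(1/\dt)}m}+\frac{H(D/m)+\ln(1/\dt)}m\right],
\]
where $\hL=\hL^\gm(f)$. By monotonicity, the same holds with $\hL=\herr^\gm(f)$.
\end{theorem}
\begin{proof}
We first fix $\gm$. We may assume $m\ge D$, since otherwise $\Delta>1$. Let $n=2m$, $\xi=\ln(12/\dt)$ and $\psi=\Acal^{\gm/4}$, and let $b$ be as in~\eqref{eq:fix}.

\emph{Symmetrisation.} Let $\err'(f)$ be the fraction of points with $yf(x)\le0$ in a second, independent $m$-sample. Greenberg and Mohri~\cite{gm-14} show that
\begin{equation}\label{eq:gm}
\PP(\mathrm{Bin}(m,\pi)\ge m\pi)>1/4\qquad\text{whenever }\pi>1/m.
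\end{equation}
A function that violates the claimed bound (with $C\ge1$) has $\err(f)>1/m$, and so has $\err'(f)\ge\err(f)$ with conditional probability at least $1/4$. It therefore suffices to prove the bound for $\err'(f)$, with failure probability $\dt/4=3e^{-\xi}$.

Draw $n$ points from $\Dcal$ and condition on them, which fixes $G\subset\Reals^n$. For each $i\in[m]$, use an independent sign $\sg_i$ to send point $i$ to the first sample and point $m+i$ to the second if $\sg_i=1$, and the other way round if $\sg_i=-1$. Let $I\subset[n]$ index the first sample. For $f$ with margin vector $g\in G$, let $\mu(g)=|\{i:g_i<\gm/2\}|/n$.

\emph{Bounding $\mu(g)$.} Take $\Ncal$ from Lemma~\ref{lem:cover} with $\eta=\gm/8$ and $\eps=b$. By~\eqref{eq:psi} and~\eqref{eq:fix}, $\ln|\Ncal|\le CH(b)\le Cmb$. Let $u=\ln|\Ncal|+\xi$ and $S_h=\{i:h_i<5\gm/8\}$. The variable $|S_h\cap I|$ has mean $|S_h|/2$, and is a constant plus a sum of at most $|S_h|$ independent fair bits. By Hoeffding's inequality, with probability at least $1-e^{-\xi}$ all $h\in\Ncal$ satisfy
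\[
|S_h\cap I|\ge\frac{|S_h|}2-\sqrt{\frac{|S_h|u}2}\ge\frac{|S_h|}4-\frac u2.
\]
Let $h$ approximate $g$. Outside at most $bn$ indices, $g_i<\gm/2$ implies $i\in S_h$, and $i\in S_h$ implies $g_i<3\gm/4$ and so $\Acal^\gm(g_i)>1/4$. Hence $n\mu(g)\le|S_h|+bn$ and $|S_h\cap I|\le4m\hL+bn$. Together these give $n\mu(g)\le16m\hL+5bn+2u$. So, for an absolute constant $C_1\ge1$ and all $f$,
\begin{equation}\label{eq:mu}
\mu(g)\le C_1(\hL+b+\xi/m).
\end{equation}

\emph{Bounding the deviations.} For each $t\in\{1,\frac12,\frac14,\ldots\}$ with $G(t)$ non-empty, let
\[
Z_t=\sup_{g\in G(t)}\sum_{i=1}^m\sg_i\left(\psi(g_{m+i})-\psi(g_i)\right).
\]
Then $\EE Z_t\le2W(\psi(G(t)))$. Each vector of coefficients has at most $tn$ non-zero entries, all in $[-1,1]$. Apply Theorem~\ref{thm:conc} with $\rho=\sqrt{tn}$ and failure probability $te^{-\xi}$, and use Lemma~\ref{lem:local} and $\ln(1/t)\le H(t)$. We find that, with probability at least $1-2e^{-\xi}$, all these $t$ satisfy
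\begin{equation}\label{eq:Z}
Z_t\le C\sqrt{mt(H(t)+\xi)}.
\end{equation}

Suppose that~\eqref{eq:mu} and~\eqref{eq:Z} hold. Given $f$, let $t$ be the least power of $1/2$ that is at least $\min\{1,C_1(\hL+b+\xi/m)\}$. Then $g\in G(t)$ and $t\ge\max\{\hL,b\}$, and we have
\begin{align*}
\err'(f)-\hL&\le Z_t/m\\
&\le C\sqrt{(\hL+b+\xi/m)\,\frac{H(t)+\xi}m}\\
&\le C\left[\sqrt{\frac{\hL H(\hL)+\hL\xi}m}+b+\frac\xi m\right]\\
&\le C\Delta(\hL).
\end{align*}
The first line holds because $\II(s\le0)\le\psi(s)\le\Acal^\gm(s)$. The second uses~\eqref{eq:Z} and the choice of $t$. The third uses $\hL H(t)\le\hL H(\hL)$ and $H(t)\le H(b)\le mb$. In the fourth, the term $\ln12$ of $\xi$ is absorbed because $H\ge1$.

\emph{Uniformity in the margin.} Apply the above with margins $\gm_l=2^{-l}$ and confidences $\dt_l=2^{-l-1}\dt$, for all $l\ge0$. Given $\gm\in(0,1]$, choose $l$ with $\gm_l\le\gm<2\gm_l$. Passing from $\gm$ to $\gm_l$ does not increase $\hL$, does not decrease $D$, and multiplies the function $H$ by at most $4$. Also $\ln(1/\dt_l)\le\ln(1/\dt)+4^l\le\ln(1/\dt)+4D$. So the bound for $(\gm_l,\dt_l)$ implies the bound for $(\gm,\dt)$, with $8C$ in place of $C$.
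\end{proof}

\subsection{A matching lower bound}

In this section we show that Theorem~\ref{thm:main} cannot be improved. As in the lower bounds of Gr{\o}nlund, Kamma and Larsen~\cite{gkl-20a,gkl-20b}, the bad classifier places its errors on points that are under-represented in the sample. What we need is a family of kernels that allows this at the right cost for every value of $p$.

\begin{lemma}\label{lem:grid}
Let $R=1$ and $0<\gm\le1/30$, and let $p\ge1$ and $q\ge2$ be integers. There are an even integer $d$ with $H(1/q)\le6000\,d\ln q$, and $p$ kernels on $\Xcal=[d]\times\{0,1,\ldots,q\}$ with $\kappa_j(x,x)=1$, such that the following holds. If $B\subset\Xcal$ has at most one point in each of the $d$ rows, then some $f\in\Fcon$ satisfies $f=-\gm$ on $B$ and $f\ge\gm$ outside $B$.
\end{lemma}
\begin{proof}
Let $k=\gm^{-2}\ln(eq)$, so that $H(1/q)=\Psi(k)$. Let $n$ be the largest even integer not exceeding $1/(400\gm^2)$, so that $n\ge1/(800\gm^2)$. Let $r=\max\{1,\lfloor\log_2(p/(3k))\rfloor\}$ and $d=rn$. Then $p/k<6\cdot2^r$, and
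\[
\Psi(k)\le k\ln(e+6\cdot2^r)\le3rk\le2400\,d\ln(eq)\le6000\,d\ln q.
\]
It suffices to construct at most $p$ kernels, since adding kernels only enlarges $\Fcon$.

Suppose that $p<6k$, so that $d=n$. Take orthonormal vectors $\mathbf e_*$ and $\mathbf e_x$, $x\in\Xcal$, and the single kernel with feature map $(\mathbf e_*+\mathbf e_x)/\sqrt2$. The vector $w=\sqrt2\gm(\mathbf e_*-2\sum_{x\in B}\mathbf e_x)$ gives the required function, and $\|w\|^2\le2\gm^2(1+4n)\le1$.

Suppose now that $p\ge6k$, so that $3k2^r\le p$. We need two families of sign vectors. First, for $\ell=\lceil16\ln q\rceil$ there are $\omega^0,\ldots,\omega^q\in\{\pm1\}^\ell$ with
\begin{equation}\label{eq:code}
\langle\omega^v,\omega^{v'}\rangle\le\ell/2\qquad(v\ne v').
\end{equation}
Indeed, for random vectors each of the fewer than $q^2$ pairs fails with probability at most $e^{-\ell/8}\le q^{-2}$. Second, for $M=64n$ there are $U^1,\ldots,U^M\in\{\pm1\}^n$ with
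\begin{equation}\label{eq:kashin}
\frac1{4\sqrt n}[-1,1]^n\subseteq\Big\{\frac1M\sum_{j=1}^M\beta_jU^j : \beta\in[-1,1]^M\Big\}.
\end{equation}
This is a representation of Kashin type~\cite{k-77}, and we include the short proof. Choose the $U^j$ independently and uniformly. For a unit vector $w$, the variable $\langle U^1,w\rangle$ has second moment $1$ and fourth moment at most $3$, so $\EE|\langle U^1,w\rangle|\ge1/\sqrt3$ by H\"older's inequality. Symmetrisation and Theorem~\ref{thm:lip} give
\[
\EE\sup_{\|w\|=1}\Big(\EE|\langle U^1,w\rangle|-\frac1M\sum_j|\langle U^j,w\rangle|\Big)\le\frac2M\,\EE\Big\|\sum_j\sg_jU^j\Big\|\le2\sqrt{\frac nM}=\frac14.
\]
So, for some choice, $\frac1M\sum_j|\langle U^j,w\rangle|\ge\|w\|/4$ for all $w$. This sum is the support function of the convex set on the right of~\eqref{eq:kashin}. That set therefore contains the ball of radius $1/4$, which proves~\eqref{eq:kashin}.

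Index the rows by $(a,i)\in[r]\times[n]$. Consider the constant function $1$ and the functions
\[
h_{s,j,\chi}(a,i,v)=\omega^v_s\,\chi_a\,U^j_i,\qquad s\in[\ell],\ j\in[M],\ \chi\in\{\pm1\}^r.
\]
There are $1+\ell M2^r\le1+2.56\,k2^r\le3k2^r\le p$ of them. Give each such function $h$ the kernel $h(x)h(x')$. By (G1), $\Fcon$ contains the convex hull of these functions and their negatives.

Let $\theta\in[-1,1]^{r\times n}$. Applying~\eqref{eq:kashin} for each $a$ gives $\theta_{a,i}/(4\sqrt n)=\frac1M\sum_j\beta_{a,j}U^j_i$, and each vector $(\beta_{a,j})_{a=1}^r$ is a convex combination of vectors $\chi\in\{\pm1\}^r$. So, for each $s$, the function $\omega^v_s\theta_{a,i}/(4\sqrt n)$ lies in $\Fcon$.

Given $B$, let $\theta^s_{a,i}=\omega^{v'}_s$ if $(a,i,v')\in B$, and $\theta^s_{a,i}=0$ if row $(a,i)$ does not meet $B$. Define
\[
F(a,i,v)=\frac1\ell\sum_{s=1}^\ell\omega^v_s\,\theta^s_{a,i}.
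\]
Then $F/(4\sqrt n)\in\Fcon$. Also $F=1$ on $B$ and, by~\eqref{eq:code}, $F\le1/2$ outside $B$. The function $f=\gm(3-4F)$ has the required values, and it lies in $\Fcon$ because $3\gm+16\gm\sqrt n\le1$.
\end{proof}

We also need a lower bound on binomial tails. Let $X\sim\mathrm{Bin}(m,\pi)$ with $0<\pi\le1/2$. Klein and Young~\cite{ky-15} prove that $\PP(X\le(1-\eps)m\pi)\ge e^{-9\eps^2m\pi}$ whenever $0<\eps\le1/2$ and $\eps^2m\pi\ge3$. It follows that
\begin{equation}\label{eq:tail}
\PP(X\le(1-\eps)m\pi)\ge e^{-s}\qquad\text{whenever }s\ge27,\ \ 0\le\eps\le1,\ \ \eps^2m\pi\le s/9.
\end{equation}
Indeed, if $m\pi\le s/2$ then $\PP(X=0)\ge e^{-2m\pi}\ge e^{-s}$. Otherwise we apply their bound with $\sqrt{s/(9m\pi)}\in[\eps,1/2]$ in place of $\eps$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $p\ge1$, $m\ge2$, $0<\gm\le R/30$, $0\le\tau\le1/4$ and $0<\dt\le1/5$. There are a finite set $\Xcal$, $p$ kernels with $\kappa_j(x,x)=R^2$ and a distribution $\Dcal$ such that, with probability at least $\dt$, some $f\in\Fcon$ satisfies
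\[
\herr^\gm(f)\le\tau\qquad\text{and}\qquad\err(f)\ge\tau+c\min\{1,\Delta(\tau)\}.
\]
\end{theorem}
\begin{proof}
Take $R=1$. We give one construction for the terms of $\Delta$ that involve $H$, and another for the terms that involve $\dt$.

\emph{The complexity terms.} Let $c_0=e^{-60}$ and $\tau'=\min\{\tau,c_0\}$. With $b$ as in~\eqref{eq:fix}, put
\[
u=c_0\min\left\{1,\max\left\{\sqrt{\tau'H(\tau')/m},\,b\right\}\right\},\qquad t=\tau'+u,\qquad q=\left\lfloor\frac1{4t}\right\rfloor.
\]
Either $mu^2\le c_0^2\tau'H(\tau')$, or $u=c_0b$, in which case~\eqref{eq:fix} gives $mu\le2c_0H(b)\le2c_0H(u)$. Since $tH(t)$ is non-decreasing, in both cases
\begin{equation}\label{eq:u}
mu^2\le2c_0\,tH(t).
\end{equation}
Take $d$ and the kernels from Lemma~\ref{lem:grid}. We have $q\ge1/(8t)\ge e^{54}$, so $\ln(e/t)\le2\ln(eq)$ and
\begin{equation}\label{eq:Ht}
H(t)\le2H(1/q)\le12000\,d\ln q.
\end{equation}
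Give each point of $[d]\times[q]$ label $+1$ and probability $\pi=2t/d$. This uses mass $2qt\le1/2$. With $x_0=(1,0)$, give probability $\tau-\tau'$ to $(x_0,-1)$ and the remaining mass to $(x_0,+1)$.

Call a point of $[d]\times[q]$ \emph{rare} if it occurs at most $2m\tau'/d=(1-u/t)m\pi$ times in the sample. By~\eqref{eq:u} and~\eqref{eq:Ht},
\[
\left(\frac ut\right)^2m\pi=\frac{2mu^2}{td}\le48000\,c_0\ln q\le\frac{\ln q}{18}.
\]
So~\eqref{eq:tail}, with $s=\frac12\ln q$, shows that each point is rare with probability at least $q^{-1/2}$. Multinomial counts are negatively associated~\cite{jp-83}, so the probability that several of them all exceed a threshold is at most the product of the individual probabilities. Hence a given row has no rare point with probability at most $(1-q^{-1/2})^q\le e^{-\sqrt q}$. By Markov's inequality, at least $d/2$ rows contain a rare point, except with probability $2e^{-\sqrt q}<1/20$. By~\eqref{eq:gm}, applied to the number of examples other than $(x_0,-1)$, that example occurs at most $m(\tau-\tau')$ times with probability more than $1/4$.

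Both events hold with probability at least $1/5$. When they do, let $B$ consist of $d/2$ rare points from distinct rows, and let $f$ be given by Lemma~\ref{lem:grid}. This function errs on $B$ and on $(x_0,-1)$, and has margin at least $\gm$ on all other examples. Therefore
\[
\herr^\gm(f)\le\frac d2\cdot\frac{2\tau'}d+(\tau-\tau')=\tau,\qquad\err(f)=t+(\tau-\tau')=\tau+u.
\]
Finally, $\tau'H(\tau')\ge c_0\tau H(\tau)$. So $u$ is at least an absolute constant times
\[
\min\left\{1,\sqrt{\tau H(\tau)/m}+H(D/m)/m\right\}.
\]

\emph{The confidence terms.} Let $s=\ln(1/\dt)$. If $s<27$, the first construction already proves the theorem, because $H\ge1$. Otherwise, put
\[
u=\min\left\{\frac14,\ \frac19\max\left\{\sqrt{\frac{\tau s}m},\frac sm\right\}\right\},\qquad t=\tau+u\le\frac12,
\]
so that $mu^2\le ts/9$. Let $\Xcal$ be a single point, labelled $-1$ with probability $t$. Let all the kernels equal $1$, and take $f=1$. Then $\err(f)=\tau+u$, while~\eqref{eq:tail} with $\pi=t$ and $\eps=u/t$ shows that $\herr^\gm(f)\le\tau$ with probability at least $e^{-s}=\dt$.

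The theorem follows by using whichever construction has the larger value of $u$.
\end{proof}

\section{Discussion}

Take $R=1$ and write $s=\gm^{-2}$. In our notation, the main theorem of~\cite{hsm-11} is
\[
\err(f)\le\hL^\gm(f)+2\sqrt{\frac sm}+\sqrt{\frac{8s\ln p}m}+3\sqrt{\frac{\ln(2/\dt)}{2m}}.
\]
The global Rademacher bounds of~\cite{cmr-10,kst-12,kb-11} have the same order, with complexity $s\ln p$. The bound of~\cite{sbd-06} has complexity of order $p\ln(m^3s/p)+s\ln(\gm m)\ln(ms)$. Theorem~\ref{thm:global} replaces both by
\[
D=s\ln(e+p/s)\le\min\{s\ln(e+p),\ s+p\}.
\]
This is smaller than both by an unbounded factor whenever $p\to\infty$ with $p\le s^{1+o(1)}$. If $p=o(s)$, then $\ln N_{\lceil s\rceil}=o(s)$, so we recover even the leading constant of the single kernel term $2\sqrt{s/m}$. If $p\ge s^{1+\eps}$ for a fixed $\eps>0$, then $D$ has order $s\ln p$, and the gain comes from Theorem~\ref{thm:main} alone. We have not optimised the constants, and the earlier bounds can be numerically smaller for moderate $p$ and $s$.

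The note~\cite{hsm-11} identifies an error in the proof of a bound of~\cite{hs-11}, whose complexity is the additive quantity $s+\ln p$. No other proof can restore that bound, whatever the constants. Indeed, for $p=\lceil s^2\rceil$, $\tau=1/4$ and $m\ge D$, Theorem~\ref{thm:lower} gives an estimation error of order at least $\sqrt{s\ln s/m}$ with probability $1/5$, whereas the additive bound would give $O(\sqrt{s/m})$. Multiplicative lower bounds for large $p$ were already known for voting classifiers~\cite{gklmn-19,gkl-20b}. Theorems~\ref{thm:global} and~\ref{thm:lower} show that the interaction between the margin and the number of kernels begins at $p\approx s$.

For small empirical loss, the general margin bounds of~\cite{sst-10,cms-21} apply to MKL, but they carry additional logarithmic factors in $m$. The local analysis of~\cite{kb-11} is of a different kind, as it depends on the spectra of the kernels. The closest results to Theorem~\ref{thm:main} are those of Larsen and Schalburg, which for $m\ge D'$ have the form
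\[
\err(f)\le\hL+C\left[\sqrt{\frac{\hL D'\ln(e/\hL)+\hL\ln(1/\dt)}m}+\frac{D'\ln(em/D')+\ln(1/\dt)}m\right],
\]
where $\hL$ is the empirical margin error. They prove this with $D'=s$ for a single kernel~\cite{ls-25a}, and with $D'=s\ln p$ for voting over $p$ binary classifiers $h_j$~\cite{ls-25b}, which is covered by the rank one kernels $h_j(x)h_j(x')$. Since $H(t)\le D\ln(e/t)$ and $D\le CD'$, Theorem~\ref{thm:main} implies both. It also sharpens the second, replacing $\ln p$ in the first term by $\ln(e+p/(s\ln(e/\hL)))$. H{\o}gsgaard~\cite{h-26} extends the case $\hL=0$ of~\cite{ls-25b} in another direction, to base classes of finite VC dimension.

Finally, Theorem~\ref{thm:lower} concerns bounds that hold for all classifiers in $\Fcon$ and depend only on $p$, $R/\gm$, $m$, $\dt$ and the empirical loss. A particular algorithm may do better, as the hard margin support vector machine does for a single kernel~\cite{hk-26}. We do not know whether the maximum margin MKL classifier attains error $O((D+\ln(1/\dt))/m)$ on separable data.

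\end{document}
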